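# Incremental Greedy BFGS without Strongly Convex Components: A Sharp Superlinear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In empirical risk minimization, the loss of one sample often has a Hessian of rank one, even when the average loss is well conditioned. Incremental Quasi-Newton methods learn one Hessian per loss, and their superlinear guarantees require each of these Hessians to be positive definite. We determine what happens when only their average is. Incremental Greedy BFGS remains locally superlinear, even from crude initial matrices. After $k$ passes its relative error is at most $(Cp^2\kappa/k)^k$, where $p$ is the dimension and $\kappa$ is a condition number of the average. This bound is sharp up to the absolute constant $C$. The choice of update matters: greedy SR1 keeps a rate $\exp(-\Omega(k^2/p))$, whereas greedy DFP and the secant-based IQN method both fail to be superlinear on least-squares problems.

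## 1. Formulation and Context

We study the problem

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$

with convex components $f_i$ and minimizer $x^*$. In least squares and logistic regression, $f_i(x)=\phi_i(a_i^\top x)$. Each component is then flat in $p-1$ directions, and strong convexity appears only after averaging.

Incremental Quasi-Newton methods keep a quadratic model of every component and refresh one model per iteration. The IQN method [9] uses secant BFGS updates and is asymptotically superlinear. Gao, Koppel and Ribeiro [1] replaced the secant direction by the greedy coordinate direction of [12]. For the resulting Incremental Greedy BFGS (IGS) method, they stated the rate $(1-\mu/(pL))^{k(k+1)/2}$ in the number $k$ of passes. Lahoti et al. [4] proved such a rate for a cheaper variant, and Liu, Luo and Low [6] removed $\mu/L$ from it with SR1 updates.

All four results assume that *every* $f_i$ is $\mu$-strongly convex and $L$-smooth, and that the initial matrices lie within a prescribed tolerance of the Hessians. A ridge penalty of order $1/n$ restores strong convexity, but it puts the sample size into the rate of [1].

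This suggests a question that has no analogue for a single strongly convex function. *Does IGS remain superlinear when the Hessians it must learn are singular, with unknown null spaces, and if so at what rate?* The usual error measure $\operatorname{tr}(A^{-1}(B-A))$ is then infinite. We give three results.

- IGS converges at the rate $(Cp^2\kappa/k)^k$, independently of $n$ and of the conditioning of the components. The initial matrices need not be accurate, and on least squares the result is global (Theorem 3).
- The dependence on $p$, $\kappa$ and $k$ is sharp for every $n\ge2$ (Theorem 4).
- IQN can fail to be superlinear on least squares, even from arbitrarily accurate initial matrices (Theorem 5). Greedy selection therefore changes the type of convergence that can be guaranteed.

The closest earlier treatment of singular components is by Griewank and Toint [2]. They proved local superlinear convergence of batch partitioned updates under conditions on the initial matrices. Their results are asymptotic. They also cover DFP, which never changes $v^\top Bv$ for a null vector $v$ of the Hessian, so they do not rest on learning a null space. The incremental Newton method [11] allows singular components but evaluates their Hessians in full. The faster batch BFGS variants of [3, 5] assume a positive definite target.

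Our proofs adapt two known ideas. We add a vanishing ridge to the trace potential of Rodomanov and Nesterov [12], and we follow the minimum of the aggregated model as in Mairal's analysis of incremental majorization [7]. The SR1 case uses the trace argument of [5, 6]. The proofs are in the appendices.

## 2. Incremental Greedy BFGS

For $A\succeq0$, write $\|v\|_A=(v^\top Av)^{1/2}$ and let $\operatorname{diag}A$ be the diagonal part of $A$. We recall the method of [1].

**Initialization:** Set $z_i^0=x^0$ for all $i$. For some $b\ge1$, choose matrices with

$$B_i^0\succeq\nabla^2f_i(x^0),\qquad \operatorname{diag}B_i^0\preceq(1+b)\operatorname{diag}\nabla^2f_i(x^0). \tag{2}$$

The choice $B_i^0=p\operatorname{diag}\nabla^2f_i(x^0)$ always works, with $b=p$.

**Variable update:** Iteration $t$ computes the minimizer $x^{t+1}$ of $Q^t=\frac1n\sum_iQ_i^t$, where

$$Q_i^t(x)=f_i(z_i^t)+\nabla f_i(z_i^t)^\top(x-z_i^t)+\tfrac12\|x-z_i^t\|_{B_i^t}^2 .$$

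It then selects $i=i^t=1+(t\bmod n)$ and sets $z_i^{t+1}=x^{t+1}$. The other models do not change.

**Hessian approximation update:** For the selected index, put

$$A=\nabla^2f_i(z_i^{t+1}),\qquad h=C_M\|z_i^{t+1}-z_i^t\|_{\nabla^2f_i(z_i^t)},\qquad \hat B=(1+h)B_i^t,$$

with $C_M$ from Assumption 2 below. Let $u=e_j$ maximize $\hat B_{jj}/A_{jj}$ over the coordinates with $A_{jj}>0$, breaking ties arbitrarily. Then

$$B_i^{t+1}=\hat B-\frac{\hat Buu^\top\hat B}{u^\top\hat Bu}+\frac{Auu^\top A}{u^\top Au}. \tag{3}$$

If $A=0$, no update is needed.

**Related updates:** Let $\hat E=\hat B-A$. The *SR1 variant* replaces (3) by $\hat B-\hat Euu^\top\hat E/(u^\top\hat Eu)$, with no change if $\hat E=0$. The *DFP variant* uses $A+\Pi\hat E\Pi^\top$, where $\Pi=I-Auu^\top/(u^\top Au)$. On quadratic problems, IQN is (3) with $h=0$ and $u=z_i^{t+1}-z_i^t$.

**Cost:** For quadratics $h=0$, and an iteration takes $O(p^2)$ operations. In general the scaling by $1+h$ leads to an $O(p^3)$ solve [4]. Our concern here is the number of passes.

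## 3. Convergence Analysis

We use two assumptions.

**Assumption 1** *Each $f_i$ is convex and twice continuously differentiable, and $G=\nabla^2f(x^*)$ is positive definite.*

Let $\kappa\ge1$ be the smallest number with $\operatorname{diag}G\preceq\kappa G$. It is at most the usual condition number of $G$, and it does not depend on how $f$ is split into components. Put $R=\|x^0-x^*\|_G>0$ and $\mathcal B=\{x:\|x-x^*\|_G\le2R\}$.

**Assumption 2** *For all $i$ and all $x,y\in\mathcal B$, with $h=C_M\|y-x\|_{\nabla^2f_i(x)}$,*

$$(1+h)^{-1}\nabla^2f_i(x)\preceq\nabla^2f_i(y)\preceq(1+h)\nabla^2f_i(x).$$

This is the consequence of strong self-concordance that justifies the scaling step in [1, 12]. It allows each component a null space, provided that space is constant on $\mathcal B$. It holds for $\phi_i(a_i^\top x)$ whenever $\phi_i''$ is positive and locally Lipschitz. For convex quadratics it holds with $C_M=0$. We set

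$$M=C_M\max_i\lambda_{\max}\big(G^{-1}\nabla^2f_i(x^*)\big)^{1/2}.$$

To cover strongly convex components as well, fix $\nu\in[0,1]$ such that $\nabla^2f_i\succeq\nu\operatorname{diag}\nabla^2f_i$ on $\mathcal B$ for all $i$. The value $\nu=0$ is always valid, and $\nu=\mu/L$ is valid under the assumptions of [1]. For the SR1 variant we set $\nu=1$, with no condition on the components. Define

$$\delta_0=b,\qquad q_k=\frac{\nu+\delta_k}{p(1+\delta_k)},\qquad \delta_{k+1}=\Big(1-\frac{q_k}2\Big)\delta_k. \tag{4}$$

This sequence appears only in the analysis. For $\nu=0$, it eventually decays like $p/k$.

Pass $k\ge0$ consists of iterations $kn,\dots,kn+n-1$. Write $z_{i,k}=z_i^{kn}$, $A_{i,k}=\nabla^2f_i(z_{i,k})$ and $E_{i,k}=B_i^{kn}-A_{i,k}$. Let $h_{i,k}$ be the value of $h$ for component $i$ in pass $k$. The errors after $k$ passes are

$$\rho_k=\max_i\|z_{i,k}-x^*\|_G,\qquad \epsilon_{i,k}=\max_{j:(A_{i,k})_{jj}>0}\frac{(E_{i,k})_{jj}}{(A_{i,k})_{jj}},$$

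where an empty maximum is zero. Lemmas 1–2 and Theorem 3 concern IGS and its SR1 variant, under Assumptions 1–2 and (2).

**Lemma 1** *Suppose that $z_{i,0},\dots,z_{i,K}\in\mathcal B$ and that $h_{i,k}\le\delta_k/(15p(1+\delta_k))$ for $k<K$. Then, for $0\le a\le K$,*

$$\sum_{k=a}^K\frac{\epsilon_{i,k}}{\delta_k}\le12(K-a+1)+\frac8{q_a}.$$

Thus greedy BFGS learns even a singular Hessian, with diagonal error of order $p/k$ on average. To transfer this to the iterates, define

$$\pi_i=\frac{\operatorname{tr}\big((\operatorname{diag}G)^{-1}\nabla^2f_i(x^*)\big)}{np},\qquad \bar\epsilon_k=\sum_i\pi_i\epsilon_{i,k}.$$

The weights $\pi_i$ sum to one.

**Lemma 2** *If $pMR\le1/200$ and $x^0,\dots,x^{(k+1)n}\in\mathcal B$, then*

$$\rho_{k+1}\le\big(3p\kappa\,\bar\epsilon_k+4\sqrt{pM\rho_k}\big)\rho_k .$$

Lemma 2 does not require $\bar\epsilon_k$ to be small. This matters because Lemma 1 permits occasional inaccurate matrices. Together the lemmas give the main result.

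**Theorem 3** *Let $k_0$ be the first index with $\delta_k\le1/(256p\kappa)$, and let $k_1=k_0+\lceil1/q_{k_0}\rceil$. Then $k_1=O(p^2\kappa+p\ln b)$. Suppose that*

$$MR\le\frac{10^{-7}}{p\,(k_1+p\kappa)}. \tag{5}$$

*Then the method is well defined and $\rho_k\le2R$ for all $k$. For $K\ge k_1$ and $N=K-k_0$,*

$$\frac{\rho_K}{2R}\le\prod_{k=k_0}^{K-1}(64p\kappa\,\delta_k)\le\min\left\{\frac{(256p^2\kappa)^N}{N!},\ 4^{-N}\Big(1-\frac{\nu}{2p}\Big)^{N(N-1)/2}\right\}. \tag{6}$$

*In particular, there is an absolute constant $C$ such that, if $b\le p$,*

$$\rho_K\le\Big(\frac{Cp^2\kappa}{K}\Big)^KR\qquad\text{for all }K\ge1. \tag{7}$$

For least squares $M=0$, so (7) holds from every starting point. With $\nu=\mu/L$, the last bound in (6) gives the rate of [1], up to a factor two in the exponent, without accurate initial matrices. For SR1 it gives the rate of [6], up to the same factor, without accurate initial matrices or strongly convex components.

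The next theorem shows that (7) cannot be improved for IGS.

**Theorem 4** *For every $p\ge2$, $n\ge2$ and $\kappa\ge2$, there is a least-squares problem with these parameters, and an initialization satisfying (2) with $b=1$, on which IGS has*

$$\rho_K\ge\Big(\frac{p^2\kappa}{168K}\Big)^KR\qquad\text{for all }K\ge p^2\kappa .$$

*On the same instance, the DFP variant has $\rho_K\ge12^{-K}R$ for all $K$.*

The analysis in [12] gives SR1, BFGS and DFP a common rate bound. With singular components, SR1 converges at least as fast as $\exp(-\Omega(k^2))$, BFGS has worst case $\exp(-(1+o(1))k\ln k)$, and DFP need not be superlinear. The last fact is an extreme form of Powell's observation that DFP corrects excessive curvature slowly [10].

Finally, we show that secant directions cannot replace the greedy ones.

**Theorem 5** *There is a least-squares problem with $p=4$, $n=5$ and $G\succ0$ that has the following property. One can choose $x^0$ arbitrarily close to $x^*$, and positive definite matrices $B_i^0$ arbitrarily close to $\nabla^2f_i$ and satisfying (2) with $b=1$, so that every IQN update has $u^\top Au>0$ and*

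$$\rho_k\ge c\,41^{-k}\qquad\text{for all }k\text{ and some }c>0 .$$

From the same data, IGS satisfies (7). The failure of IQN comes from steps that lie almost in the null space of a component. Such a step creates a Hessian error of order one, and the components can pass this error among themselves indefinitely. The starting point is specially constructed, and we make no claim about generic ones.

## Appendix A. Proof of Lemma 1

Drop the index $i$. By Assumption 2, the set of coordinates on which the Hessian diagonal vanishes is constant on $\mathcal B$. By (2), the corresponding rows of $B$ vanish initially, and the updates keep them zero. We delete these coordinates.

**The errors stay positive semidefinite.** If $E_k\succeq0$, then Assumption 2 gives $\hat B\succeq A_{k+1}$. Hence, for every $v$,

$$\min_s\|v-su\|_{\hat B}^2\ge\min_s\|v-su\|_{A_{k+1}}^2.$$

Evaluating the two minima and using (3) gives $E_{k+1}\succeq0$. For SR1, $v^\top E_{k+1}v=\min_s\|v-su\|_{\hat E}^2\ge0$.

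**The potential.** Let $D_k=\operatorname{diag}A_k$ and

$$r_k=\frac{\epsilon_k}{\delta_k},\qquad \tau_k=\frac{\nu+\delta_k}{p\delta_k}\operatorname{tr}\big((A_k+\delta_kD_k)^{-1}E_k\big).$$

Since $A_k\succeq\nu D_k$ and $\operatorname{tr}(D_k^{-1}E_k)\le p\epsilon_k$, we have $0\le\tau_k\le r_k$. In particular $\tau_0\le1$. The conclusion does not depend on pass $K$, so we may replace that pass by a fictitious update with $A_{K+1}=A_K$ and $h_K=0$.

We claim that if $k\le K$ and $\tau_k\le4$, then

$$(1-q_k/2)\,\tau_{k+1}\le\tau_k-q_k(r_k-2). \tag{8}$$

Write $\delta,q,h$ for $\delta_k,q_k,h_k$. Put $A=A_{k+1}$, $F=(A+\delta D_{k+1})^{-1}$ and $\chi=(1+h)^2-1$. Since $\chi\le3h$, the hypothesis gives $\chi\le\chi(\nu+\delta)/\delta\le q/5$.

Assumption 2 gives $\hat E\preceq(1+h)E_k+\chi A$ and $F\preceq(1+h)(A_k+\delta D_k)^{-1}$. Also $\operatorname{tr}(FA)\le p$. Therefore

$$\frac{\nu+\delta}{p\delta}\operatorname{tr}(F\hat E)\le(1+\chi)\tau_k+\chi\frac{\nu+\delta}{\delta}\le\tau_k+q. \tag{9}$$

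As $A_{jj}\le(1+h)(A_k)_{jj}$, the greedy direction satisfies $u^\top\hat Bu\ge(1+\epsilon_k)u^\top Au$. By Cauchy–Schwarz and $AFA\preceq A$, the update (3) lowers $\operatorname{tr}(F\hat E)$ by

$$\frac{u^\top\hat BF\hat Bu}{u^\top\hat Bu}-\frac{u^\top AFAu}{u^\top Au}\ge\frac{u^\top\hat Bu}{u^\top F^{-1}u}-1\ge\frac{\epsilon_k-\delta}{1+\delta}.$$

With the normalization in (9), the right side becomes $q(r_k-1)$.

Finally, $A\succeq\nu D_{k+1}$ implies $(\nu+\delta_{k+1})(A+\delta_{k+1}D_{k+1})^{-1}\preceq(\nu+\delta)F$. Passing from $\delta$ to $\delta_{k+1}$ thus multiplies the potential by at most $\delta/\delta_{k+1}=(1-q/2)^{-1}$. This proves (8).

For SR1, where $q=1/p$, use $\tau_k=\operatorname{tr}(D_k^{-1}E_k)/(p\delta_k)\le r_k$ instead. Scaling raises it to at most $(1+\chi)\tau_k+\chi/\delta\le\tau_k+q$. The update lowers the trace by at least $\hat E_{jj}/A_{jj}\ge\epsilon_k$, and so lowers the potential by at least $qr_k$. Hence (8) holds again.

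**Summation.** Put $W_k=2/q_k-1\ge1$. From (8) and $\tau_k\le r_k$,

$$\tau_{k+1}\le\tau_k-\frac{r_k-4}{W_k}\le\tau_k+\frac{4-\tau_k}{W_k}\le4.$$

By induction, these inequalities hold for all $k\le K$. Since $\nu\le1$, the sequence $q_k$ is nonincreasing, so $W_k$ is nondecreasing. Summation by parts gives

$$\sum_{k=a}^K(r_k-4)\le\sum_{k=a}^KW_k(\tau_k-\tau_{k+1})\le4W_K\le\frac8{q_K}.$$

By (4), $q_{k+1}\ge(1-q_k/2)q_k$, and so $1/q_{k+1}\le1/q_k+1$. Thus $1/q_K\le1/q_a+K-a$, which proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Here and in Appendix C, take $x^*=0$ and $f(0)=0$, and write $\|\cdot\|$ for $\|\cdot\|_G$.

Since $2MR\le0.01$, each Hessian on $\mathcal B$ is within a factor $1.01$ of its value at $0$. In particular,

$$\|x\|^2/2.02\le f(x)\le0.505\|x\|^2\qquad(x\in\mathcal B). \tag{10}$$

The errors are positive semidefinite, so $Q^t$ is strongly convex as long as $x^0,\dots,x^t\in\mathcal B$.

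Let $g_i^t=Q_i^t-f_i$ and $\ell_i=\operatorname{tr}(G^{-1}\nabla^2f_i(0))$. The numbers $\ell_i$ have average $p$. Suppose that $\|x\|,\|z_i^t\|\le\rho\le2R$, and put $d=\|x-z_i^t\|_{\nabla^2f_i(z_i^t)}$. By Assumption 2, the second-order Taylor remainder is at most $C_Md^3/6$ in absolute value. Moreover $d^2\le4.04\,\ell_i\rho^2$ and $C_Md\le2.01M\rho$. Therefore

$$\Big|g_i^t(x)-\tfrac12\|x-z_i^t\|^2_{B_i^t-\nabla^2f_i(z_i^t)}\Big|\le2\ell_iM\rho^3. \tag{11}$$

A refreshed model is exact at its new center, so

$$Q^{t+1}(x^{t+1})=Q^t(x^{t+1})-\tfrac1ng_{i^t}^t(x^{t+1}). \tag{12}$$

Choose $l$ so that $x=z_{l,k+1}$ has norm $\rho_{k+1}$. Put $s=kn$ and $t=s+l-1$, so that $x=x^{t+1}$. Each iterate minimizes the current model, so (12) gives

$$Q^t(x)\le Q^s(0)-\frac1n\sum_{i<l}g_i^s(z_{i,k+1}).$$

Let $y_i=z_{i,k+1}$ for $i<l$, and $y_i=x$ otherwise. Rearranging,

$$f(x)\le\frac1n\sum_{i=1}^n\big[g_i^s(0)-g_i^s(y_i)\big]-\frac1n\sum_{i<l}g_i^t(x).$$

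Apply (10) and (11), and discard the nonpositive quadratic terms:

$$\frac{\rho_{k+1}^2}{2.02}\le\frac1n\sum_iy_i^\top E_{i,k}z_{i,k}+6pM(\rho_k^3+\rho_{k+1}^3).$$

Since $G^{-1}\preceq\kappa(\operatorname{diag}G)^{-1}$,

$$y_i^\top E_{i,k}z_{i,k}\le\operatorname{tr}(G^{-1}E_{i,k})\,\rho_k\rho_{k+1}\le1.01\,np\kappa\,\pi_i\epsilon_{i,k}\,\rho_k\rho_{k+1}.$$

Using $6pM\rho_{k+1}\le0.06$, we obtain

$$\rho_{k+1}^2\le3p\kappa\,\bar\epsilon_k\,\rho_k\rho_{k+1}+15pM\rho_k^3.$$

Solving this quadratic inequality proves the lemma. ∎

## Appendix C. Proof of Theorem 3

**The sequence $\delta_k$.** While $\delta_k\ge1$, we have $\delta_{k+1}\le e^{-1/(4p)}\delta_k$. Once $\delta_k\le1$, we have $1/\delta_{k+1}\ge1/\delta_k+1/(4p)$. It follows that

$$k_0=O(p^2\kappa+p\ln b),\qquad \delta_k\le\frac{4p}{k-k_0+1}\quad(k\ge k_0).$$

Also $\delta_{k+1}\le(1-\nu/(2p))\delta_k$ and $64p\kappa\delta_{k_0}\le1/4$. These bounds give the second inequality in (6).

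Since $\delta_{k+1}\ge\delta_k/2$, we have $\delta_{k_0}\ge1/(512p\kappa)$. Thus $1/q_{k_0}\le p(1+512p\kappa)$, which gives the bound on $k_1$. With $q=q_{k_0}$,

$$\delta_{k_1}\ge(1-q/2)^{1+1/q}\,\delta_{k_0}\ge\delta_{k_0}/4.$$

Setting $\omega_k=\min\{1,4^{k_1-k}\}$, we conclude that

$$\delta_k\ge\frac{\sqrt{\omega_k}}{2048\,p\kappa}\qquad\text{for all }k. \tag{13}$$

We now prove by induction that $\rho_k\le2R\omega_k$. This holds for $k=0$. Assume it for all $k\le K$.

**Pass $K$ stays in $\mathcal B$.** Otherwise, let $x^{t+1}$ be its first iterate outside $\mathcal B$. Choose $y$ on the segment $[x^t,x^{t+1}]$ with $\|y\|=2R$. By convexity, $Q^t(y)\le Q^t(x^t)$. Starting from $Q^0(x^0)=f(x^0)$ and using (11), (12) and $Q^r(x^{r+1})\le Q^r(x^r)$, we get

$$Q^t(x^t)\le f(x^0)+16pMR^3\Big(1+\sum_{k<K}\omega_k^3\Big).$$

By (11), we also have $f(y)\le Q^t(y)+16pMR^3$. Hence (5) gives

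$$f(y)-f(x^0)\le16pMR^3(k_1+4)<R^2.$$

But (10) gives $f(y)-f(x^0)\ge(4/2.02-0.505)R^2>R^2$, a contradiction. So $\rho_{K+1}\le2R$. This completes the induction step if $K+1<k_1$.

**Contraction.** Suppose that $K+1\ge k_1$. By (5), (13) and the induction hypothesis,

$$h_{i,k}\le5MR\,\omega_k\le\frac{\delta_k}{15p(1+\delta_k)}\quad(k<K),\qquad \sqrt{pM\rho_k}\le p\kappa\delta_k\quad(k\le K).$$

Put $N'=K+1-k_0$, so that $N'\ge1/q_{k_0}$. Averaging Lemma 1 with the weights $\pi_i$ gives $\sum_{k=k_0}^K\bar\epsilon_k/\delta_k\le20N'$. By Lemma 2 and the arithmetic–geometric mean inequality,

$$\rho_{K+1}\le2R\prod_{k=k_0}^Kp\kappa\delta_k\Big(\frac{3\bar\epsilon_k}{\delta_k}+4\Big)\le2R\prod_{k=k_0}^K(64p\kappa\delta_k)\le2R\,4^{-N'}\le2R\,\omega_{K+1}.$$

This closes the induction and proves (6).

**Proof of (7).** Put $P=p^2\kappa$. If $b\le p$, then $k_1=O(P)$. For $K<2k_1$, (7) follows from $\rho_K\le2R$ when $C$ is large enough. For $K\ge2k_1$, we have $N\ge K/2$. With $y=K/(512eP)$, the bounds $N!\ge(N/e)^N$ and $y\le e^y$ give

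$$\frac{\rho_K}{2R}\le y^{-N}\le y^{-K}e^{k_0y}=y^{-K}e^{O(K)}.$$

This is (7). ∎

## Appendix D. Proof of Theorem 4

**The instance.** Split the coordinates into $\lfloor p/4\rfloor$ blocks of size two and one main block of size $m=p-2\lfloor p/4\rfloor\ge\max\{2,p/2\}$. There are $J\ge p/4$ blocks in all. The small blocks will absorb most of the greedy updates, while the main block carries the error of the iterates.

Let $A$ be block diagonal, equal to $\frac{r}{r-1}(I-\frac1r\mathbf 1\mathbf 1^\top)$ on a block of size $r$. Its diagonal entries equal one. With $\lambda=1/(\kappa-1)\le1$, set

$$f_1(x)=\tfrac12x^\top Ax,\qquad f_i(x)=\frac{\lambda}{2(n-1)}x^\top x\quad(i\ge2).$$

Then $nG=S:=A+\lambda I$, and the condition number is $(1+\lambda)/\lambda=\kappa$. For $i\ge2$, initialize with the exact Hessians. These models remain exact.

Call a vector on a block of size $r$ a *ramp* if its entries are a permutation of $0,\frac1{r-1},\dots,1$. Let $B_1^0-A$ be block diagonal, with each block equal to $vv^\top$ for some ramp $v$. Then (2) holds with $b=1$.

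**The matrices.** Suppose that the selected block has error $\epsilon vv^\top$ with $v$ a ramp. The greedy coordinate $j$ is the one with $v_j=1$. With $a=Ae_j$, the new error is

$$\epsilon vv^\top+aa^\top-\frac{(a+\epsilon v)(a+\epsilon v)^\top}{1+\epsilon}=\frac{\epsilon}{1+\epsilon}(v-a)(v-a)^\top .$$

Subtracting $a$ sends entry $j$ to zero and adds $1/(r-1)$ to the other entries. So $v-a$ is again a ramp.

A block selected $l$ times therefore has $\epsilon=1/(l+1)$, and the greedy rule always picks a block that has been selected least often. After $k\le K$ passes, the main block has error $\epsilon_kv_kv_k^\top$, where $v_k$ is a ramp and

$$\epsilon_k\ge\frac1{2+k/J}\ge\frac p{5K}.$$

The last step uses $K\ge p^2\kappa\ge4p$.

**The iterates.** Start at $x^0=S^{-1}v_0$, which is supported on the main block, and put $v_{-1}=v_0$. Since the other models are exact,

$$z_{1,k+1}=(S+E_{1,k})^{-1}E_{1,k}z_{1,k}.$$

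By the Sherman–Morrison formula, $z_{1,k}=c_kS^{-1}v_{k-1}$, where $c_0=1$ and

$$\frac{c_{k+1}}{c_k}=\frac{\epsilon_k\,v_k^\top S^{-1}v_{k-1}}{1+\epsilon_k\,v_k^\top S^{-1}v_k}.$$

On the main block, $S^{-1}=\alpha I+(\frac1\lambda-\alpha)\frac1m\mathbf 1\mathbf 1^\top$ with $\alpha=(\lambda+\frac m{m-1})^{-1}\le\frac1{2\lambda}$. Ramps have entries in $[0,1]$ that sum to $m/2$. Any two ramps $v,v'$ therefore satisfy

$$\frac m{8\lambda}\le v^\top S^{-1}v'\le\frac m\lambda .$$

Since $\epsilon_km/\lambda\ge p^2\kappa/(20K)$ and $K\ge p^2\kappa$,

$$\frac{c_{k+1}}{c_k}\ge\frac18\cdot\frac{\epsilon_km/\lambda}{1+\epsilon_km/\lambda}\ge\frac{p^2\kappa}{168K}. \tag{14}$$

The value $v^\top S^{-1}v$ is the same for all ramps on the main block. Hence $\rho_K\ge\|z_{1,K}\|_G=c_KR$, which proves the first claim.

For DFP, the new error is $\epsilon(v-a)(v-a)^\top$, so $\epsilon_k=1$ for all $k$. As $m/\lambda\ge2$, the first inequality in (14) gives $c_{k+1}/c_k\ge1/12$. ∎

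## Appendix E. Proof of Theorem 5

In this appendix $|\cdot|$ is the Euclidean norm, and coordinate indices are taken modulo 4. The parameter $\eta>0$ is sufficiently small. All constants in $O(\cdot)$ are absolute, and in particular independent of time.

**The instance.** Let $T$ be the symmetric circulant matrix with first row $(1,\frac13,\frac1{45},\frac13)$. Its eigenvalues are $\frac{76}{45},\frac{44}{45},\frac{44}{45},\frac{16}{45}$, so $S=2T^{-1}\succ I$. Set

$$f_i(x)=\tfrac12x_i^2\quad(1\le i\le4),\qquad f_5(x)=\tfrac12x^\top(S-I)x,\qquad B_5^0=S-I.$$

The fifth model stays exact, so we number only the visits to the first four components. Visit $t\ge1$ treats component $t$ modulo 4 at a point $w_t$, and leaves it with Hessian error $E_t$. For $-3\le t\le0$, let $w_t=x^0$ and let $E_t$ be the initial error. Then

$$w_t=\Big(S+\sum_{r=t-4}^{t-1}E_r\Big)^{-1}\sum_{r=t-4}^{t-1}E_rw_r. \tag{15}$$

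The secant step is $s_t=w_t-w_{t-4}$. Visit $t$ is *defined* if $e_t^\top s_t\ne0$, which is the condition $u^\top Au>0$.

**BFGS on a component of rank one.** For component $i$, write $x=(\xi,\tilde x)$ with $\xi=x_i$ and $\tilde x\in\mathbb R^3$. For $m\in\mathbb R^3$ and $V\succ0$, consider the matrix $B$ given by

$$x^\top Bx=\xi^2+\|\tilde x-\xi m\|_{V^{-1}}^2,\qquad B^{-1}=\binom1m\binom1m^{\!\top}+\begin{pmatrix}0&0\\0&V\end{pmatrix}.$$

Suppose that the step is proportional to $\hat s=(1,m')$. We call $m'$ its *slope*. The inverse form of the BFGS update [8] reads

$$B_+^{-1}=(I-\hat se_i^\top)B^{-1}(I-e_i\hat s^\top)+\hat s\hat s^\top .$$

It replaces $(m,V)$ by $(m',V+\Delta\Delta^\top)$, where $\Delta=m'-m$. For visit $t$, define

$$\gamma_t=\Delta^\top(V+\Delta\Delta^\top)^{-1}\Delta=\frac{\Delta^\top V^{-1}\Delta}{1+\Delta^\top V^{-1}\Delta}\in[0,1).$$

Initialize all four slopes at zero. Take

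$$V=\eta^{-3}I\quad(i=1,2,3),\qquad V=\eta^{-2}\big(\mathbf 1\mathbf 1^\top+\operatorname{diag}(0,1,1)\big)\quad(i=4).$$

Since $V$ only increases, $V^{-1}=O(\eta^2)$ throughout.

Call a visit *regular* if it is defined and $|m'|\le500$. After a regular visit, $E_t=O(\eta^2)$. If instead only the old slope is known to satisfy $|m|\le500$, then writing $\tilde x-\xi m'=(\tilde x-\xi m)-\xi\Delta$ gives

$$E_t=\gamma_te_te_t^\top+O(\eta). \tag{16}$$

**A recurring configuration.** Let $\mathcal T=\{4,7,10,\dots\}$. For $t\in\mathcal T$, we say that $\mathcal C(t)$ holds at scale $\beta>0$ if:

1. all visits before $t$ are defined, and those outside $\mathcal T$ are regular;
2. $|w_r/\beta-Te_{t+1}|\le10^{-4}$ for $r=t-1,t$;
3. $|w_r|\le100\beta$ for $r=t-3,t-2$;
4. $e_{t+1}^\top w_{t-3}\in[\beta/2,6\beta]$ and $e_{t+2}^\top w_{t-2}\ge\beta/4$.

Take $x^0=(1,1,1,\alpha)$ with $\alpha\in[-1,1]$. Then $E_0x^0=\eta^2e_1$. Applying (15) successively shows that visits 1–3 are regular and that $w_1,\dots,w_4$ all equal $\frac12\eta^2Te_1+O(\eta^3)$. So $\mathcal C(4)$ holds at scale $\eta^2/2$, for every $\alpha$.

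*Claim.* Suppose that $\mathcal C(t)$ holds at scale $\beta$ and that visit $t$ is defined. Then visits $t+1$ and $t+2$ are regular. With $\theta=\gamma_t/(2+\gamma_t)$ and $\psi=e_{t+3}^\top s_{t+3}/\beta$,

$$\big|\psi-\tfrac19(\theta-\tfrac15)\big|\le2\cdot10^{-4},\qquad 0.9\beta\le|s_{t+3}|\le2\beta. \tag{17}$$

If moreover $|\psi|\le10^{-4}$, then $\mathcal C(t+3)$ holds at scale $\beta'=\theta\,e_t^\top w_t\ge\beta/16$.

*Proof of the claim.* Rescale and rotate the indices so that $\beta=1$ and $t\equiv0$. Put

$$\gamma=\gamma_t,\qquad\gamma'=\gamma_{t-3},\qquad\zeta=e_0^\top w_t,\qquad\zeta'=e_1^\top w_{t-3}.$$

Then $|\zeta-\frac13|\le10^{-4}$ and $\zeta'\in[\frac12,6]$. Since $t-4$ and $t-7$ lie outside $\mathcal T$, formula (16) applies to $E_t$ and $E_{t-3}$. By (15), $w_{t+1}=v+O(\eta)$, where

$$Sv=\gamma(\zeta-v_0)e_0+\gamma'(\zeta'-v_1)e_1 .$$

Since $S\succ I$, we have $|v|\le(\zeta^2+\zeta'^2)^{1/2}\le6.1$. Substituting $S^{-1}=T/2$ gives

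$$9v_0-3v_1=4\gamma(\zeta-v_0),\qquad 9v_1-3v_0=4\gamma'(\zeta'-v_1).$$

The solution of this system is nonnegative. The equation for the larger of $v_0,v_1$ shows that both are at most $2\zeta'/5$. The second equation then gives $v_1\ge v_0/3$, and the first gives $v_0\ge\theta\zeta$. In summary,

$$\theta\zeta/3\le v_1\le2\zeta'/5. \tag{18}$$

Hence $|e_1^\top s_{t+1}|\ge0.29$ and $|s_{t+1}|\le107$, so visit $t+1$ is regular.

Now (15) gives $w_{t+2}=\theta\zeta\,Te_0+O(\eta)$. As $\theta\le\frac13$, we get $|e_2^\top s_{t+2}|\ge0.24$ and $|s_{t+2}|\le101$. So visit $t+2$ is regular, and (15) also gives $w_{t+3}=\theta\zeta\,Te_0+O(\eta)$. Consequently

$$\big|s_{t+3}-(\theta\zeta\,Te_0-Te_1)\big|\le10^{-4}+O(\eta).$$

Since $e_3^\top Te_0=\frac13$ and $e_3^\top Te_1=\frac1{45}$, this yields (17).

If $|\psi|\le10^{-4}$, then $|\theta-\frac15|\le0.0027$ and $\beta'=\theta\zeta\ge\frac1{16}$. Conditions 1 and 2 of $\mathcal C(t+3)$ have just been shown. Condition 3 follows from $|w_t|,|w_{t+1}|\le6.2$. Condition 4 follows from $\zeta/\beta'=1/\theta\in[4.9,5.1]$ and from (18). This proves the claim.

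**Choice of $\alpha$.** We construct nested compact intervals $I_t$, for $t\in\mathcal T$, with the following properties on $I_t$:

- $\mathcal C(t)$ holds at a scale that is continuous in $\alpha$;
- visit $t$ is defined;
- $\gamma_t$ takes both a value below $\frac14$ and a value above $\frac34$.

All iterates and matrices depend continuously on $\alpha$ as long as the visits that produce them are defined.

For $t=4$, increase $\alpha$ from $-1$ toward the first zero of $e_4^\top s_4=O(\eta^2)-\alpha$. At $\alpha=-1$ the slope is bounded, so $\gamma_4=O(\eta^2)$. Near the zero, the norm of the slope tends to infinity, so $\gamma_4\to1$. Stopping just short of the zero gives $I_4$.

Given $I_t$, (17) shows that $\psi$ takes values below $-0.009$ and above $0.007$ on it. Choose $\alpha_1,\alpha_2\in I_t$ at minimal distance such that $\psi(\alpha_1)=10^{-4}$ and $\psi(\alpha_2)=0$. Strictly between them, $0<\psi<10^{-4}$. So $\mathcal C(t+3)$ holds and visit $t+3$ is defined there, and also at $\alpha_1$.

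At $\alpha_1$ the new slope has norm at most $2\cdot10^4$, so $\gamma_{t+3}=O(\eta^2)$. As $\alpha\to\alpha_2$, its norm tends to infinity by (17). The old pair $(m,V)$ stays bounded on the compact set $I_t$, so $\gamma_{t+3}\to1$. Stopping just short of $\alpha_2$ gives $I_{t+3}$.

**Conclusion.** Take $\alpha\in\bigcap_tI_t$. Every visit is defined. The steps of the fifth component are $w_5-x^0$ and $s_9,s_{13},\dots$, which are nonzero, so its updates also have positive curvature. By the claim,

$$|w_{4+3j}|\ge\tfrac12\eta^2\,16^{-j}\qquad(j\ge0).$$

After $k\ge1$ passes, the centers include $w_{4k-3},\dots,w_{4k}$. One of these has index $4+3j$ with $j\le4k/3$. Since $16^{4/3}<41$, we obtain $\rho_k\ge c\,41^{-k}$ for some $c>0$.

The initial Hessian errors are $O(\eta^2)$. Rescaling $x^0$ rescales the iterates and leaves the matrices unchanged, so $x^0$ can be placed arbitrarily close to $x^*=0$. Finally, IQN is invariant under orthogonal changes of variables. A change of variables with all entries $\pm\frac12$ makes every Hessian diagonal positive, and then (2) holds with $b=1$ for small $\eta$. ∎
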